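# A Direct Proof of the Gumbel Limit for the Maximal Deviation of Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the Mack–Müller kernel estimate of the $p$-th derivative of a regression function, with bandwidth $n^{-\tau}$, $0<\tau<1/2$. Diack (1999) stated that its normalized maximal deviation on $[0,1]$ has a Gumbel limit. We give a short proof that uses neither strong approximation nor limit theorems for Gaussian processes. It rests on one change of measure and the Berry–Esseen inequality. The printed statement is false and needs three repairs: a corrected centering constant, a bound on the conditional second moment just beyond the endpoint $1$, and a tail condition on the response. Under Diack's assumptions and the endpoint bound, we prove that this tail condition is sufficient for the one-sided and two-sided limits, and necessary for the two-sided one.

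*Key words and phrases*: maximal deviation, kernel regression, derivative, Gumbel law, Poissonization, change of measure, sojourn time.

## 1 Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with density $g(x,y)$. Write $f$ for the density of $X$, and put
$$r(x)=\frac1{f(x)}\int y\,g(x,y)\,dy,\qquad s(x)=\frac1{f(x)}\int y^2g(x,y)\,dy .$$
Given a kernel $K$ and bandwidths $h_n,b_n$, Mack and Müller (1989) estimate $r^{(p)}$, $p\ge0$, by
$$\hat r_{n,p}(x)=\frac1{nh_n^{p+1}}\sum_{i=1}^nK^{(p)}\Big(\frac{x-X_i}{h_n}\Big)\frac{Y_i}{\hat f_n(X_i)},\qquad 
\hat f_n(x)=\frac1{nb_n}\sum_{i=1}^nK\Big(\frac{x-X_i}{b_n}\Big).\tag{1}$$
Our subject is Theorem 1 of Diack (1999), on the limit law of the maximal deviation of $\hat r_{n,p}$ from $r^{(p)}$.

The usual approach is due to Bickel and Rosenblatt (1973) and was carried over to regression by Johnston (1982). It has two deep ingredients. The first is a coupling with a Gaussian process, for which Diack uses Tusnády (1977). The second is the extreme value theorem for that process; Dębicki, Hashorva and Rolski (2026) review the underlying double-sum method. The couplings of Rio (1994) and Chernozhukov, Chetverikov and Kato (2014) can replace the first ingredient, but not the second. Liu and Wu (2010) obtain Gumbel limits for time series by a blocking argument.

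Non-Gaussian maxima have also been studied directly, and that work is the closest to ours. Rudzkis (1992) treats density estimates through high excursions of nearly Gaussian processes. Rabinowitz and Siegmund (1997) apply an exponential change of measure to the local maxima of a smoothed Poisson field. Chan and Lai (2006) combine moderate deviations with conditional limits near a high crossing, and Nardi, Siegmund and Yakir (2008) use a likelihood ratio identity.

The proof below needs no coupling, chaining, tightness in function space or double sum. After Poissonization, a single one-dimensional estimate (Lemma 3) describes the process near a high value. An upcrossing inequality and a sojourn identity then give matching bounds for the probability of an excursion.

The individual devices are classical. The change of measure is that of Cramér (1938), and Poissonization of kernel estimates appears in Rosenblatt (1975). The upper bound follows the idea of Rice (1945), and the parabolic shape of high excursions goes back to Kac and Slepian (1959). The lower bound uses the sojourn times of Berman (1982) through the harmonic mean formula of Aldous (1989); see also Bisewski, Hashorva and Shevchenko (2021). Our contribution is to derive both bounds from one lemma, and to treat large responses in a way that gives the exact tail condition.

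Section 2 states the theorem and explains the repairs. Section 3 records what it implies for tests. Section 4 contains the proofs. Diack's theorem on quadratic deviations is not considered.

## 2 Uniform confidence bands

Conditions (A1)–(A12) are those of Diack (1999), where the last is labelled (A12′).

**Assumptions on the kernel:**

(A1) $K=0$ outside $[-1,1]$.

(A2) $K\in\mathcal C^{p+1}[-1,1]$ and $K^{(p)}(\pm1)=0$. In (1), $K^{(p)}$ is understood as a derivative on the whole line, so the lower derivatives also vanish at $\pm1$.

(A3) For an integer $k>p$, $\int K=1$ and $\int x^jK(x)\,dx=0$ for $0<j<k-p$.

**Assumptions on the density and the regression function:**

(A4) $f$ is continuous and positive in a neighbourhood of $[0,1]$.

(A5) $f$ is of class $\mathcal C^{k-p}$.

(A6) $r$ is of class $\mathcal C^k$ in a neighbourhood of $[0,1]$.

**Assumptions on the bandwidths:**

(A7) $b_n\to0$, and $h_n=n^{-\tau}$ with $1/\{2(k-p)+1\}<\tau<1/(2p+1)$.

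(A8) $nb_n^{2(k-p)}h_n\log n\to0$ and $b_n^{-1}h_n\log(1/b_n)\log n\to0$.

**Assumptions on the response,** for some positive sequence $a_n$:

(A9) $\mathbb E|Y|^m<\infty$ for some $m>2$, and $s$ is bounded away from zero.

(A10) $a_n(nh_n)^{-1/2}(\log n)^{5/2}\to0$ and $a_n^{1-m}(nh_n\log n)^{1/2}\to0$.

(A11) $(\log n)\sup_{0\le x\le1}\int_{|y|\ge a_n}y^2g(x,y)\,dy\to0$.

(A12) The functions $x\mapsto\{\int_{-a_n}^{a_n}y^2g(x,y)\,dy\}^{1/2}$ have continuous, uniformly bounded derivatives on $[-1,1]$.

**Two further conditions:**

(A13) $s$ is bounded on $[1,1+\delta]$ for some $\delta>0$.

(T) With $\alpha=2/(1-\tau)$,
$$F(y):=\mathbb P(|Y|>y,\ 0\le X\le1)=o\big(y^{-\alpha}(\log y)^{\alpha/2}\big),\qquad y\to\infty .$$

Condition (T) holds whenever $\mathbb E|Y|^\alpha<\infty$. For $\tau<1/2$, a finite fourth moment is therefore enough.

### Limit theorem

Put $\lambda(\phi)=\int\phi^2$ and
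$$\Delta_n(t)=\Big\{\frac{nh_n^{2p+1}f(t)}{\lambda(K^{(p)})\,s(t)}\Big\}^{1/2}\big\{\hat r_{n,p}(t)-r^{(p)}(t)\big\},\qquad 
\kappa=\Big\{\frac{\lambda(K^{(p+1)})}{\lambda(K^{(p)})}\Big\}^{1/2},$$
$$d_n=(2\tau\log n)^{1/2}+(2\tau\log n)^{-1/2}\log\frac{\kappa}{2\pi}.$$

**Theorem 1.** *Assume (A1)–(A13) and $0<\tau<1/2$. If (T) holds, then for every real $x$,*
$$\mathbb P\Big\{(2\tau\log n)^{1/2}\Big[\sup_{[0,1]}|\Delta_n|-d_n\Big]<x\Big\}\to e^{-2e^{-x}},\tag{2}$$
$$\mathbb P\Big\{(2\tau\log n)^{1/2}\Big[\sup_{[0,1]}\Delta_n-d_n\Big]<x\Big\}\to e^{-e^{-x}}.\tag{3}$$
*Conversely, if (2) holds for all $x$ with any centering sequence equivalent to $(2\tau\log n)^{1/2}$, then (T) holds. Without (A13), all these assertions remain true for suprema over $[0,1-h_n]$.*

This differs from the printed statement in three respects, and none of the three changes can be omitted. In the examples we take $p=0$, $k=2$, $K(x)=\frac34(1-x^2)^+$, $\tau=1/3$, $b_n=n^{-1/4}$, $a_n=n^{1/3}(\log n)^{-3}$ and $X$ standard normal.

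**The centering.** Diack has $\kappa^2/(4\pi)$ in place of $\kappa/(2\pi)$. With that constant, Theorem 1 gives the limit $\exp(-4e^{-x}/\kappa)$ in (2). The printed constant is thus correct only when $\kappa=2$, whereas $\kappa^2=5/2$ for the kernel above. Our constant agrees with Theorem 2.1 of Liu and Wu (2010).

**The tail.** Let $Y$ be independent of $X$, with density proportional to $(1+|y|)^{-7/2}$. Then (A1)–(A13) hold with $m=9/4$. Here $\alpha=3$ and $F(y)\asymp y^{-5/2}$, so (T) fails. Hence (2) fails with either centering. Proposition 2.1 of Liu and Wu (2010), for errors independent of the design, assumes a moment of order greater than $\alpha$. We have not found the exact condition (T) in the literature.

**The endpoint.** The estimate at $1$ uses observations with $X_i>1$, about which (A11) and (A12) say nothing. Let $Z$ be standard normal and independent of $X$. Put $Y=(X-1)^{-1/4}Z$ if $1<X<2$, and $Y=Z$ otherwise. Then (A1)–(A12) hold with $m=3$, and so does (T). Given the $X_i$, however, $\Delta_n(1)$ is centered normal, and its variance exceeds $ch_n^{-1/2}$ with probability tending to one. So (2) fails.

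Consequently, once the endpoint is controlled by (A13), Theorem 1 includes every case in which the printed conclusion is true.

## 3 Application to nonparametric tests

As in Diack (1999), regard $f$ and $s$ as known in the normalization. For $0<\gamma<1$ and $j=1,2$, set
$$e_{n,j}(t)=\Big\{\frac{\lambda(K^{(p)})s(t)}{nh_n^{2p+1}f(t)}\Big\}^{1/2}\Big\{d_n+(2\tau\log n)^{-1/2}\log\frac{-j}{\log(1-\gamma)}\Big\}.$$

**Corollary 2.** *Assume (A1)–(A13), $0<\tau<1/2$ and (T). The band $\hat r_{n,p}\pm e_{n,2}$ contains $r^{(p)}$ throughout $[0,1]$ with probability tending to $1-\gamma$. If $r^{(p)}\ge0$ on $[0,1]$, then*
$$\limsup_{n\to\infty}\mathbb P\{\hat r_{n,p}(t)<-e_{n,1}(t)\text{ for some }t\in[0,1]\}\le\gamma .$$

The first assertion restates (2), and the second follows from (3) applied to $-Y$. They give a significance test for $p=0$, and tests of monotonicity and convexity for $p=1$ and $p=2$.

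## 4 Proofs

Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. The letters $c,C$ denote positive constants. Besides the elementary properties of Poisson processes, we use two classical inequalities.

*Bernstein.* If $S$ is a sum of independent centered variables bounded by $M$, and $\operatorname{Var}S\le V$, then $\mathbb P(|S|>y)\le2\exp\{-y^2/(2V+2My/3)\}$.

*Berry–Esseen for Poisson sums* (see Korolev and Shevtsova 2009). Let $S$ be the sum of a function $\phi$ over the points of a Poisson process with finite intensity $\mu$, and let $0<V=\int\phi^2d\mu<\infty$. Then, with an absolute constant $C$,
$$\sup_y\big|\mathbb P\{S-\mathbb ES\le yV^{1/2}\}-\Phi(y)\big|\le CV^{-3/2}\int|\phi|^3d\mu .$$

### 4.1 Two lemmas on Poisson sums

Fix $A>0$ and let $u=u_n\to\infty$. For each $n$, let $\Pi$ be a Poisson process on $[-1,A+1]\times\mathbb R$ with finite intensity $\mu(dx,dz)=\nu(x,dz)\,dx$. Suppose that $|z|\le C/u$ on the support of $\mu$ and that, uniformly in $x$,
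$$\int z^2\,\nu(x,dz)=1+o(u^{-2}),\qquad\int|z|^3\,\nu(x,dz)=o(u^{-3}).\tag{4}$$
These hypotheses are unchanged by $z\mapsto-z$. For bounded $\varphi$, define
$$W(\varphi)=\int\varphi(x)\,z\,(\Pi-\mu)(dx,dz).$$
Norms and inner products are those of $L^2[-1,A+1]$.

The first lemma says that a formula which is exact for white noise holds asymptotically for $W$. Its data may depend on $n$, so it holds uniformly over families with common bounds.

**Lemma 3.** *Let $\varphi,\psi$ be uniformly bounded with $\|\varphi\|=1$. Let $v\to\infty$ with $v=O(u)$. Then*
$$\mathbb E\big[e^{W(\psi)};\,W(\varphi)>v\big]\sim e^{\|\psi\|^2/2}\,\bar\Phi\big(v-\langle\varphi,\psi\rangle\big).$$

**Proof.** Put $\omega=v-\langle\varphi,\psi\rangle$ and $\chi=\psi+\omega\varphi$. Then $\langle\chi,\varphi\rangle=v$ and $\chi=O(u)$, so $\chi z$ is bounded. By Taylor's formula and (4),
$$\Lambda:=\log\mathbb Ee^{W(\chi)}=\int(e^{\chi z}-1-\chi z)\,d\mu=\tfrac12\|\chi\|^2+o(1).$$
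Under $d\mathbb Q=e^{W(\chi)-\Lambda}d\mathbb P$, the process $\Pi$ is Poisson with intensity $e^{\chi z}\mu$. Again by (4), the $\mathbb Q$-mean and $\mathbb Q$-variance of $W(\varphi)$ are
$$\int\varphi z(e^{\chi z}-1)\,d\mu=v+o(u^{-1}),\qquad\int\varphi^2z^2e^{\chi z}d\mu=1+o(u^{-2}),$$
and $\int|\varphi z|^3e^{\chi z}d\mu=o(u^{-3})$. By the Berry–Esseen inequality, the $\mathbb Q$-distribution function of $U=W(\varphi)-v$ is uniformly within $o(1/u)$ of $\Phi$. The function $e^{-\omega y}1_{\{y>0\}}$ has total variation $2$, so
$$\mathbb E\big[e^{W(\psi)};U>0\big]=e^{\Lambda-\omega v}\,\mathbb E_{\mathbb Q}\big[e^{-\omega U};U>0\big]=e^{\Lambda-\omega v}\big\{e^{\omega^2/2}\bar\Phi(\omega)+o(1/u)\big\}.$$
The error is negligible because $e^{\omega^2/2}\bar\Phi(\omega)\ge c/u$. Finally, $\|\chi\|^2-2\omega v+\omega^2=\|\chi-\omega\varphi\|^2=\|\psi\|^2$. ∎

Let $L=K^{(p)}/\lambda(K^{(p)})^{1/2}$. This function is Lipschitz and vanishes off $(-1,1)$. It satisfies $\int L^2=1$, $\int LL'=0$ and $\int L'^2=\kappa^2>0$. For $0\le t\le A$, put
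$$L_t(x)=L(t-x),\quad L'_t(x)=L'(t-x),\quad\zeta(t)=W(L_t),\quad\zeta'(t)=W(L'_t).$$
The paths of $\zeta$ are Lipschitz, with derivative $\zeta'$ almost everywhere.

**Lemma 4.** *With $\beta(u)=\frac{\kappa}{2\pi}e^{-u^2/2}$,*
$$\mathbb P\Big\{\sup_{[0,A]}\zeta>u\Big\}\sim A\beta(u),\qquad\mathbb P\Big\{\sup_{[0,A]}|\zeta|>u\Big\}\sim2A\beta(u).$$

**Proof.** Let $\mathbb P_t$ denote probability given $\zeta(t)>u$. We let $t\in[0,A]$ depend arbitrarily on $n$, so that all limits are uniform in $t$. We use repeatedly that $\bar\Phi(u+y/u)\sim e^{-y}\bar\Phi(u)$ for bounded $y$, and that $\beta(u)\sim\kappa(2\pi)^{-1/2}u\bar\Phi(u)$.

**• Height and slope.** Lemma 3 with $\varphi=L_t$ and $\psi=\theta L'_t$ gives, for all real $\theta$ and $y$,
$$\mathbb E\big[e^{\theta\zeta'(t)};\,\zeta(t)>u+y/u\big]\sim e^{\theta^2\kappa^2/2}\,e^{-y}\,\bar\Phi(u).$$
Convergence of moment generating functions implies convergence in law and uniform integrability. Hence
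$$\mathbb E\big[\zeta'(t)^+;\,\zeta(t)>u+y/u\big]\sim e^{-y}\beta(u)/u,\tag{5}$$
and, under $\mathbb P_t$,
$$\big(u\{\zeta(t)-u\},\ \zeta'(t)\big)\Rightarrow(\mathcal E,\kappa Z),\tag{6}$$
where $\mathcal E$ and $Z$ are independent, standard exponential and standard normal.

**• Upper bound.** Fix $\varepsilon>0$ and put $v=u-\varepsilon/u$. A path that exceeds $u$ either starts above $v$ or climbs across $(v,u]$. Therefore
$$1_{\{\sup\zeta>u\}}\le1_{\{\zeta(0)>v\}}+\frac u\varepsilon\int_0^A\zeta'(t)^+\,1_{\{v<\zeta(t)\le u\}}\,dt .$$
The first term has mean $O(\bar\Phi(u))=o(\beta(u))$. By (5), the second has mean equivalent to $A\beta(u)(e^\varepsilon-1)/\varepsilon$. Letting $\varepsilon\to0$, and arguing likewise for $-\zeta$, we get
$$\mathbb P\{\sup(\pm\zeta)>u\}\le(A+o(1))\beta(u).\tag{7}$$

**• Shape of an excursion.** Consider offsets $\sigma$ with $t'=t+\sigma/u\in[0,A]$. For fixed $\sigma$, the function $\psi=u(L_{t'}-L_t)-\sigma L'_t$ is uniformly bounded, and $\|\psi\|\to0$ by dominated convergence. Since $L_t$ and $L_{t'}$ have norm one,
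$$u\langle L_t,\psi\rangle=-\tfrac12u^2\|L_{t'}-L_t\|^2\to-\kappa^2\sigma^2/2 .$$
Lemma 3 now gives $\mathbb E_te^{\theta W(\psi)}\to e^{-\theta\kappa^2\sigma^2/2}$ for every $\theta$. Thus $W(\psi)\to-\kappa^2\sigma^2/2$ in $\mathbb P_t$-probability, which means that
$$u\{\zeta(t')-u\}=G(\sigma)+o_{\mathbb P_t}(1),\qquad G(\sigma):=u\{\zeta(t)-u\}+\sigma\zeta'(t)-\kappa^2\sigma^2/2 .\tag{8}$$

We also need a bound valid for all offsets. The number $\rho=\langle L_t,L_{t'}\rangle$ is a continuous function of $t-t'$, and $1-\rho\sim\kappa^2(t-t')^2/2$ near zero. For $t\ne t'$ we have $|\rho|<1$, since a nonzero function of compact support is not proportional to one of its translates. Hence $1-|\rho|\ge c\sigma^2/u^2$.

If $\zeta(t)>u$ and $\pm\zeta(t')>u$, then $W(2L_t\pm L_{t'})>3u$. The squared norm of $2L_t\pm L_{t'}$ is $5\pm4\rho\in[1,9]$. By Lemma 3, this event has probability at most $C\bar\Phi(v)$, where
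$$v^2=\frac{9u^2}{5\pm4\rho}\ge u^2+\tfrac49u^2(1-|\rho|).$$
As $\bar\Phi(v)/\bar\Phi(u)\le e^{-(v^2-u^2)/2}$, it follows that
$$\mathbb P_t\{|\zeta(t')|>u\}\le Ce^{-c\sigma^2}.\tag{9}$$

**• Lower bound.** Let $S$ be $u$ times the Lebesgue measure of $\{t\in[0,A]:|\zeta(t)|>u\}$. Taking the expectation of $S/S$ on $\{S>0\}$ gives
$$\mathbb P\{\sup|\zeta|>u\}=u\sum_{\pm}\int_0^A\mathbb P\{\pm\zeta(t)>u\}\ \mathbb E\big[S^{-1}\,\big|\,\pm\zeta(t)>u\big]\,dt.\tag{10}$$
Under $\mathbb P_t$, the parabola $G$ is positive on an interval of length
$$S^*=\frac2\kappa\Big[2u\{\zeta(t)-u\}+\frac{\zeta'(t)^2}{\kappa^2}\Big]^{1/2}.$$
By (6), $S^*\Rightarrow2R/\kappa$, where $R^2=2\mathcal E+Z^2$ is chi-square with three degrees of freedom. Moreover,
$$\mathbb E_t(S-S^*)^+\le\int\mathbb P_t\big\{|\zeta(t+\sigma/u)|>u,\ G(\sigma)\le0\big\}\,d\sigma ,$$
the integral being over the offsets considered above. The integrand tends to zero by (8), because $G(\sigma)$ has a continuous limit law. It is dominated by (9). So $S\le S^*+o_{\mathbb P_t}(1)$, and Fatou's lemma gives
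$$\liminf\mathbb E_tS^{-1}\ge\frac\kappa2\,\mathbb ER^{-1}=\frac\kappa2\sqrt{\frac2\pi}=\frac\kappa{\sqrt{2\pi}} .$$
The same holds given $-\zeta(t)>u$. Thus (10) is at least $(2A+o(1))\beta(u)$. It is also at most the sum of the two probabilities in (7). Both assertions follow. ∎

### 4.2 Proof of Theorem 1

Abbreviate
$$h=h_n,\quad b=b_n,\quad H=1/h,\quad\ell=\log n,\quad B=(nh)^{1/2},\quad B_0=B/\sqrt\ell,\quad w=(s/f)^{1/2}.$$
By (A10), $a_n\to\infty$. So (A12) makes $(sf)^{1/2}$ Lipschitz on $[-1,1]$, as a pointwise limit of uniformly Lipschitz functions. Hence $w$ is Lipschitz and bounded away from zero on $[0,1]$. With (A13), $sf$ is bounded near $[0,1]$. By (A10) and (A11), uniformly in $x\in[0,1]$,
$$\int_{|y|>B_0}y^2g(x,y)\,dy=o(1/\ell),\qquad\int_{|y|\le B_0}|y|^3g(x,y)\,dy\le Ca_n+o(B_0/\ell)=o(B\ell^{-3/2}).\tag{11}$$

Extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $n$. The points $(X_i,Y_i)$, $i\le N$, form a Poisson process with intensity $ng$. For $0\le t\le H$, define
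$$\eta_i(t)=\frac{Y_i\,L(t-X_i/h)}{B\,f(X_i)\,w(ht)},\qquad\xi(t)=\sum_{i\le N}\eta_i(t)-n\,\mathbb E\eta_1(t).$$
Condition (T) is not used until the step on large responses.

**• Replacement by a Poisson sum.** We show that
$$\sup_{0\le t\le H}|\Delta_n(ht)-\xi(t)|=o_P(\ell^{-1/2}).\tag{12}$$
Cover $[-h,1+h]$ by $O(H)$ disjoint cells of length $h$. In each cell, add up the $|Y_i|$ with $i\le j$ and $X_i$ in that cell. These sums have means $O(jh)$, and their variances total $O(j)$. Their maximum is at most the largest mean plus the square root of the sum of the squared deviations. Each $t$ involves at most three cells, so
$$\mathbb E\sup_t\sum_{i\le j}|\eta_i(t)|\le C\,(jh+\sqrt j)/B.\tag{13}$$

First, condition on $N$ and apply (13) to the $|N-n|$ terms between $n$ and $N$. Changing the sample size from $n$ to $N$ costs $O_P\{h^{1/2}+(nh^2)^{-1/4}\}$. This is a negative power of $n$, since $\tau<1/2$.

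Next, on a small neighbourhood of $[0,1]$,
$$\sup|\hat f_n-f|=O_P\big\{(\ell/nb)^{1/2}+b^{k-p}\big\}.$$
Indeed, the bias is $O(b^{k-p})$ by (A3) and (A5), and Bernstein's inequality bounds the random part on a grid of mesh $n^{-2}$. The grid suffices because (A8) forces $b\ge h$ eventually, so that $\hat f_n$ has Lipschitz constant $O(b^{-2})=O(n)$. The first part of (A8) implies $\log(1/b)\ge c\ell$, and then (A8) makes the displayed bound $o_P(B^{-1}\ell^{-1/2})$. For $j=n$, the right side of (13) is $O(B)$. So replacing $\hat f_n$ by $f$ costs $o_P(\ell^{-1/2})$.

Finally, $p$ integrations by parts and Taylor's formula give, uniformly in $x\in[0,1]$,
$$h^{-p-1}\int K^{(p)}\Big(\frac{x-x'}h\Big)r(x')\,dx'=\int K(v)\,r^{(p)}(x-hv)\,dv=r^{(p)}(x)+O(h^{k-p}).$$
Centering at the mean therefore costs $O\{(nh^{2k+1})^{1/2}\}$, a negative power of $n$ by (A7). This proves (12).

**• The two ends.** The process $w(ht)\xi(t)$ and its derivative are centered, with bounded variances. The supremum of its modulus on a unit interval is at most its initial modulus plus the integral of the modulus of its derivative. Hence
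$$\sup_{[0,1]\cup[H-1,H]}|\xi|=O_P(1).\tag{14}$$
On $[1,H-1]$, only observations with $X_i\in[0,1]$ contribute.

**• Truncated version.** Define $\xi^\circ$ like $\xi$, with $Y_i1_{\{|Y_i|\le B_0\}}$ in place of $Y_i$ in both the sum and its mean. Take an interval $I=[t_0,t_0+A]\subset[1,H-1]$. Map the observations with $|Y_i|\le B_0$ to the points
$$x=X_i/h-t_0,\qquad z=\frac{Y_i}{B\,f(X_i)\,w(ht_0)},$$
and keep those with $x\in[-1,A+1]$. Then $|z|\le C/\sqrt\ell$. By (11) and the Lipschitz property of $w$,
$$\int z^2\nu(x,dz)=\frac{w^2(ht_0+hx)+o(1/\ell)}{w^2(ht_0)}=1+o(1/\ell),\qquad\int|z|^3\nu(x,dz)=o(\ell^{-3/2}).$$
Thus (4) holds for every level $u\asymp\sqrt\ell$. Also $\xi^\circ(t_0+t)=(1+O(h))\zeta(t)$ with a deterministic factor, and $\beta(u+O(hu))\sim\beta(u)$. Lemma 4 gives, uniformly in $t_0$,
$$\mathbb P\Big\{\sup_I\xi^\circ>u\Big\}\sim A\beta(u),\qquad\mathbb P\Big\{\sup_I|\xi^\circ|>u\Big\}\sim2A\beta(u).\tag{15}$$

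**• Independent blocks.** Take $u=d_n+x(2\tau\ell)^{-1/2}$, so that $H\beta(u)\to e^{-x}$. Divide $[1,H-1]$ into blocks of length $A$ separated by gaps of length $2$, with a remainder of bounded length. The number of blocks is equivalent to $H/(A+2)$. They depend on disjoint parts of the Poisson process and are therefore independent.

By (15), the probability that $|\xi^\circ|\le u$ on all blocks tends to $\exp\{-2e^{-x}A/(A+2)\}$. The probability of an exceedance in a gap or in the remainder is at most $4e^{-x}/(A+2)+o(1)$. Letting $A\to\infty$, and arguing in the same way for $\xi^\circ$, we obtain
$$\mathbb P\Big\{\sup_{[1,H-1]}|\xi^\circ|\le u\Big\}\to e^{-2e^{-x}},\qquad\mathbb P\Big\{\sup_{[1,H-1]}\xi^\circ\le u\Big\}\to e^{-e^{-x}}.\tag{16}$$

**• Large responses.** Assume (T). Call an observation *large* if $X_i\in[0,1]$ and $|Y_i|>B_0$. Since $n=B^\alpha$ and $\alpha<4$, condition (T) gives
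$$nF(B_0)=o(\ell^4),\qquad nF(\varepsilon B\sqrt\ell)\to0\quad\text{for each }\varepsilon>0.\tag{17}$$
On $[1,H-1]$ we have $\xi=\xi^\circ+\Gamma-\mathbb E\Gamma$, where $\Gamma$ is the sum of the $\eta_i$, $i\le N$, over large observations.

Cover $[1,H-1]$ by unit subintervals $I_j$ with bounded overlap. Let $D_j$ be the sum of $|Y_i|/B$ over the large observations with $X_i/h$ within distance $1$ of $I_j$. Then $|\Gamma|\le CD_j$ on $I_j$. By (11), uniformly in $j$,
$$\mathbb ED_j\le\frac{3nh}{BB_0}\,o(1/\ell)=o(\ell^{-1/2}).$$
In particular, $\sup|\mathbb E\Gamma|=o(\ell^{-1/2})$.

We claim that $\max_jD_j=o_P(\sqrt\ell)$. Fix $\varepsilon>0$, and let $D_j'$ retain only the terms of $D_j$ that are at most $\varepsilon\sqrt\ell$. By (17), $D_j'=D_j$ for all $j$ with probability tending to one. The numbers $q_j=\mathbb ED_j'/(\varepsilon\sqrt\ell)$ satisfy
$$\max_jq_j=o(1/\ell),\qquad\sum_jq_j\le CnF(B_0)=o(\ell^4).$$
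Consider the sum of all ordered products of five terms of $D_j'$ coming from distinct observations. For a Poisson process its mean is $(\mathbb ED_j')^5$. If $D'_j>5\varepsilon\sqrt\ell$, this sum is at least $\prod_{i=0}^4(D'_j-i\varepsilon\sqrt\ell)>(\varepsilon\sqrt\ell)^5$. Markov's inequality gives
$$\mathbb P\Big\{\max_jD_j'>5\varepsilon\sqrt\ell\Big\}\le\sum_jq_j^5\to0,$$
and the claim follows.

The large observations are independent of $\xi^\circ$. So (15) at level $u/2$ gives
$$\mathbb P\Big\{D_j>0\text{ and }\sup_{I_j}|\xi^\circ|>u/2\text{ for some }j\Big\}\le CnF(B_0)\,\beta(u/2)=o(\ell^4h^{1/4})\to0 .$$
With probability tending to one, therefore, at every $t\in[1,H-1]$ either $\Gamma(t)=0$ or both $|\xi^\circ(t)|$ and $|\xi^\circ(t)+\Gamma(t)|$ are below $u$. Hence (16) also holds for $\xi^\circ+\Gamma$.

By (12), $\Delta_n(ht)=\xi^\circ(t)+\Gamma(t)+o_P(\ell^{-1/2})$ uniformly on $[1,H-1]$. By (14), the ends are negligible. Since the limits in (16) are continuous in $x$, this proves (2) and (3).

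**• Necessity of (T).** Suppose that (2) holds with a centering equivalent to $(2\tau\ell)^{1/2}$. Since $2\tau<1$, (12) implies
$$\mathbb P\Big\{\sup_{[0,H]}|\xi|>\sqrt\ell\Big\}\to0.$$
Choose $C_0$ so that, with $y_n=C_0B\sqrt\ell$, every observation in
$$\mathcal R=\{h\le x\le1-h,\ |y|>y_n\}$$
satisfies $\sup_t|\eta_i(t)|>2\sqrt\ell$. Put $\delta_n=\min\{1,n\mathbb P((X,Y)\in\mathcal R)\}$. As $(X,Y)$ has a density, there is a set $\mathcal R'\subset\mathcal R$ of Poisson intensity exactly $\delta_n$.

Let $\xi^*$ be $\xi$ minus the terms $\eta_i$ coming from $\mathcal R'$. It is independent of the points in $\mathcal R'$. If $\sup|\xi^*|>\sqrt\ell$, then $\sup|\xi|>\sqrt\ell$ whenever $\mathcal R'$ contains no point. Otherwise, $\sup|\xi|>\sqrt\ell$ whenever $\mathcal R'$ contains exactly one point. Thus
$$\mathbb P\{\sup|\xi|>\sqrt\ell\}\ge\delta_ne^{-\delta_n},$$
and so $\delta_n\to0$. By Chebyshev's inequality, the two strips of $[0,1]$ omitted from $\mathcal R$ contribute $O(nh/y_n^2)=O(1/\ell)$ to $nF(y_n)$. Hence $nF(y_n)\to0$. This is (T), because $F$ is monotone, $y_{n+1}/y_n\to1$ and $y_n^{-\alpha}(\log y_n)^{\alpha/2}\asymp1/n$.

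**• Without (A13).** For $t\le H-1$, the terms $\eta_i(t)$ involve only $X_i\in[-h,1]$, where $sf$ is bounded by (A12). The whole argument therefore applies on $[0,H-1]$. One omits the right end in (14) and replaces $1-h$ by $1-2h$ in the definition of $\mathcal R$. ∎
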